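# Sharp Cost Thresholds and Convergence Rates for Sampling-Based Spacecraft Planning under Clohessy-Wiltshire-Hill Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the cost threshold $\bar J$ of the Fast Marching Tree (FMT\*) algorithm can be in propellant-optimal impulsive planning. The setting is Clohessy-Wiltshire-Hill (CWH) dynamics with state constraints and $n$ samples of dispersion $O(n^{-1/d})$. Starek et al. stated asymptotic optimality for vanishing thresholds with $\bar J=\omega(n^{-1/(3d)})$. We show that this statement needs a safeguard, because lazy collision-checking can defeat it with a single spherical keep-out zone. One extra collision check per failed connection suffices, as does a sufficiently short steering horizon. With either safeguard and a fixed horizon, we prove that: (i) the returned cost exceeds that of any feasible trajectory with positive clearance by $O(\bar J+(n^{-1/d}/\bar J^2)^{2/3})$ once this quantity is small, so that vanishing thresholds with $\bar J=\omega(n^{-1/(2d)})$ suffice, (ii) this condition is necessary for worst-case sample sets, and both error terms are necessary in a bound that is uniform over problems, and (iii) for Halton samples the condition relaxes to $\bar J=\omega(n^{-2/(3d)})$.

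## I. Introduction

Sampling-based planners for spacecraft proximity operations join sampled states by two-impulse transfers and search the resulting graph. Only transfers cheaper than a threshold $\bar J$ are kept. A lower threshold saves storage and running time, but it forces every large burn to be assembled from many small ones.

Starek, Schmerling, Maher, Barbee, and Pavone [1] studied this trade-off for FMT\* [2] under CWH dynamics. Their main theorem ("Asymptotic Performance of FMT\*") concerns $n$ samples of dispersion at most $\gamma n^{-1/d}$ in a $d$-dimensional state space. It asserts that the limiting cost is at most that of any strongly clear trajectory when $\bar J=o(1)$ and $\bar J=\omega(n^{-1/(3d)})$. It gives no rate or converse, and we know of no later improvement.

More is known for other costs. For path length, a radius $\omega(n^{-1/d})$ suffices, and finite-sample bounds are available [3, 4]. Linear systems with a time/energy cost are treated in [5], and forward-propagation search for differentially flat systems with bounded inputs in [6]. These results do not cover two-impulse graphs, in which burns take no time and coasting is free.

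The objective of this paper is to settle the trade-off for such graphs. For a fixed steering horizon, the conditions on a vanishing threshold compare as follows.

| Samples | Condition on $\bar J$ | Exponent for $d=6$ | Excess cost with tuned $\bar J$ |
|---|---|---|---|
| Low dispersion, as stated in [1] | $\omega(n^{-1/(3d)})$ | $1/18$ | none stated |
| Low dispersion (Theorems 2, 3) | $\omega(n^{-1/(2d)})$, sharp | $1/12$ | $O(n^{-2/(7d)})$, sharp in the worst case |
| Halton (Corollary 2) | $\omega(n^{-2/(3d)})$ | $1/9$ | $O(n^{-4/(11d)})$ |

Our bounds apply to exact arrival at the goal. They do not depend on the number of burns in the comparison trajectory, which may also use continuous thrust.

The new guarantees require a safeguard. The proof in [1] infers from the clearance of a waypoint that all edges entering it are collision-free, yet a cheap edge can coast a long way. We prove that the theorem, as stated there, can fail for this reason. We therefore either add one fallback collision check or assume clearance of the backward coasting arcs, which is automatic for short horizons. The proof in [1] also uses a triangle inequality that the two-impulse cost does not satisfy. Our argument does not need one.

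Section II formulates the problem. Section III gives the algorithm and the upper bounds, following the waypoint strategy of [1, 2, 5]. The main new step is to divide each small burn equally between the two ends of an edge, so that position errors affect the cost essentially at second order. Section IV proves the lower bounds and the counterexample.

## II. Problem Formulation

### A. System Dynamics

Scale time so that the target's mean motion is $1$. Let $x=(r,v)$, with radial, in-track, and out-of-plane components indexed by $1,2,3$. The CWH equations $\dot x=Ax+Bu$ are
$$\dot r=v,\qquad \dot v_1=3r_1+2v_2+u_1,\qquad \dot v_2=-2v_1+u_2,\qquad \dot v_3=-r_3+u_3 .$$
Here $d=6$, or $d=4$ if the third components are dropped. Write $\Phi(t)=e^{At}$, and let $P(t)$ and $Q(t)$ be the position and velocity blocks of $\Phi(t)B$. The in-plane block of $P(t)$ has determinant $8-8\cos t-3t\sin t$, which is positive for $0<t<2\pi$.

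### B. Cost Functional

We describe burns and coasts with a single parameter, as in the graph completions of [7].

**Definition 1 (Trajectory).** A trajectory is a Lipschitz curve $x:[0,\ell]\to\mathbb R^d$ satisfying, almost everywhere,
$$x'(s)=\alpha(s)Ax(s)+B\beta(s),\qquad \alpha\ge0,\quad \alpha+\|\beta\|=1,$$
for measurable $\alpha,\beta$. Its duration is $\int\alpha$ and its cost is $\int\|\beta\|$.

A coast has $\alpha=1$. An impulse $\Delta v$ is a straight velocity segment with $\alpha=0$ and cost $\|\Delta v\|$. As in the proof in [1], the states along this segment belong to the trajectory.

### C. Boundary Conditions and Obstacle Avoidance

We are given a compact state space $\mathcal X$, a free space $\mathcal X_{\rm free}\subseteq\mathcal X$, and distinct free states $x_{\rm init}$ and $x_{\rm goal}$. A trajectory is *collision-free* if it lies in $\mathcal X_{\rm free}$. It is *feasible* if it also joins $x_{\rm init}$ to $x_{\rm goal}$ with positive duration. Like the optimality proof in [1], our analysis treats state constraints only.

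**Definition 2 (Reference Trajectory).** A trajectory has *strong $\delta$-clearance* if the closed $\delta$-ball about each of its points lies in $\mathcal X_{\rm free}$. An *$(R,\delta)$-reference* is a feasible trajectory $x^*$ with strong $\delta$-clearance whose states, cost $J^*$, and duration $t^*$ satisfy
$$\|x^*(s)\|\le R,\qquad J^*\le R,\qquad 1/R\le t^*\le R.$$

Every feasible trajectory with strong $\delta$-clearance is an $(R,\delta)$-reference for some $R$.

## III. Planning Algorithm and Theoretical Characterization

### A. The Steering Problem

Fix $\bar T<2\pi$. Let the steering horizon satisfy $0<T_{\max}\le\bar T$, and put $\mu=\min\{1,T_{\max}\}$. The steering cost of [1] is
$$J(x,y)=\min\big\{\|\Delta v_1\|+\|\Delta v_2\| :\ y=\Phi(T)(x+B\Delta v_1)+B\Delta v_2,\ 0\le T\le T_{\max}\big\},$$
with value $\infty$ if no such transfer exists. Any minimizer may serve as the *steering trajectory*.

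We will perturb transfers whose two burns are equal. Such a transfer is described by the map
$$F_{T,b}(x)=\Phi(T)\left(x+\tfrac12Bb\right)+\tfrac12Bb .$$

**Lemma 1 (Perturbation of a Balanced Transfer).** *There are absolute constants $T_0,C_1>0$ such that, if $0<T\le\min\{T_0,T_{\max}\}$ and $y=F_{T,b}(x)+(e_r,e_v)$, then*
$$J(x,y)^2\le\big(\|b\|+C_1\|e_r\|+C_1\|e_v\|\big)^2+C_1^2\big(\|e_r\|/T+\|e_v\|\big)^2 .$$

*Proof.* See the Appendix. ∎

### B. Reachability Sets

The states from which $y$ is cheaply reachable lie in a thin tube about its backward coasting arc. This tube does not in general shrink to a point as the cost tends to zero.

**Lemma 2 (Extent of Steering Trajectories).** *There is a constant $C_0$, depending only on $\bar T$, such that every steering trajectory from $x$ to $y$, of duration $T$ and cost $J$, satisfies:*

*(a) Each of its points is within $C_0J$ of $\Phi(-t)y$ for some $t\in[0,T]$, and $\|x-\Phi(-T)y\|\le C_0J$.*

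*(b) Each of its points is within $C_0(\|x-y\|+J)$ of $y$.*

*Proof.* See the Appendix. ∎

### C. Algorithm

Let $S\subset\mathcal X_{\rm free}$ be a set of $n$ samples that includes $x_{\rm init}$ and $x_{\rm goal}$. An *edge* is a steering trajectory between samples with cost less than $\bar J$.

**Algorithm 1 (FMT\* with Optional Fallback).**

1. Set $V_{\rm open}=\{x_{\rm init}\}$ and $c(x_{\rm init})=0$. All other samples are unvisited.
2. If $V_{\rm open}$ is empty, report failure. Otherwise select $z\in V_{\rm open}$ of least cost-to-come $c(z)$. If $z=x_{\rm goal}$, return its tree path.
3. For each unvisited $x$ with $J(z,x)<\bar J$:
   - (a) Among $y\in V_{\rm open}$ with $J(y,x)<\bar J$, choose one minimizing $c(y)+J(y,x)$.
   - (b) *Fallback:* if the edge from $y$ to $x$ is not collision-free, replace $y$ by $z$.
   - (c) If the edge from $y$ to $x$ is collision-free, connect $x$ to $y$ and set $c(x)=c(y)+J(y,x)$.
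4. Move the newly connected samples from the unvisited set to $V_{\rm open}$, remove $z$ from $V_{\rm open}$, and go to step 2.

Without step 3(b), this is the algorithm of [1, 2], which we call *plain* FMT\*. The fallback uses at most one more collision check per failed connection. Let $J_n$ be the sum of the edge costs on the returned path, with $J_n=\infty$ on failure.

We say that an iteration *expands* $z$ at *level* $c(z)$ and *considers* the samples $x$ in step 3. Since $z$ is both a candidate parent and a cheapest open node, a sample connected at level $\lambda$ receives a cost in $[\lambda,\lambda+\bar J)$. In particular, levels never decrease.

In the proofs we disable the goal test, so that every connected node is eventually expanded. Costs are never revised, so $J_n=c(x_{\rm goal})$ in this longer run.

### D. Theoretical Characterization

The analysis has two steps. We first bound $J_n$ by the number of edges in a comparison path. We then construct a path with nearly the least possible number of edges. The first step isolates an inequality that appears within the proofs in [1, 2]. Steps of nearly maximal size were used for geometric planning in [3].

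**Lemma 3 (Edge-Count Bound).** *Let $x_{\rm init}=y_0,\dots,y_K=x_{\rm goal}$ be samples joined consecutively by collision-free edges. Suppose that the fallback is used, or that every edge entering any of $y_1,\dots,y_K$ is collision-free. Then $J_n\le K\bar J$.*

*Proof.* Suppose $y_{k-1}$ is connected with $c(y_{k-1})\le(k-1)\bar J$. If $y_k$ is still unvisited when $y_{k-1}$ is expanded, either hypothesis ensures that it is connected in that iteration. Thus $y_k$ is the root or is connected at a level at most $c(y_{k-1})$. Hence $c(y_k)\le k\bar J$, and induction gives the claim. ∎

**Theorem 1 (Waypoints near a Reference Trajectory).** *There are constants $\epsilon_0,C>0$, depending only on $R,\delta,\bar T$, with the following property. Let $x^*$ be an $(R,\delta)$-reference and let $\bar J/\mu\le\epsilon\le\epsilon_0$. Then there are an integer $K$ with $K\bar J\le J^*+C\epsilon$ and translates $\mathcal B_0,\dots,\mathcal B_K\subset\mathcal X_{\rm free}$ of the box*
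$$\big\{\|r\|_\infty\le\epsilon^{3/2}\bar J^2,\ \ \|v\|_\infty\le\epsilon\bar J\big\}$$
*such that:*

*(i) $\mathcal B_0$ and $\mathcal B_K$ are centered at $x_{\rm init}$ and $x_{\rm goal}$, and each box lies within $C\epsilon$ of a point of $x^*$.*

*(ii) For any $y_k\in\mathcal B_k$ and $y_{k+1}\in\mathcal B_{k+1}$, we have $J(y_k,y_{k+1})<\bar J$, and the steering trajectory is collision-free.*

*Proof.* Let $\Lambda\ge\max\{1,1/T_0\}$ be a constant to be chosen, and take $\epsilon_0\le1/(2\Lambda)$. The implied constants in this proof depend only on $R$ and $\bar T$, and not on $\Lambda$.

*Subdivision.* Set
$$K=\left\lceil\frac{J^*+\Lambda\epsilon t^*}{(1-\Lambda\epsilon)\bar J}\right\rceil .$$
Since $\bar J\le\epsilon$ and $\Lambda\epsilon\le1/2$, we have $K\bar J\le J^*+O(\Lambda\epsilon)=O(1)$.

Choose $0=s_0<\dots<s_K=\ell$ so that $\|\beta\|+\Lambda\epsilon\alpha$ has the same integral over every $[s_k,s_{k+1}]$. With integrals taken over that interval, define
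$$\theta_k=\int\alpha,\qquad \phi_k=\int\|\beta\|,\qquad b_k=\int\beta,\qquad T_k=\theta_k+\epsilon\bar J,\qquad g_k=\epsilon(\theta_k+\bar J).$$
The choice of $K$ gives $\phi_k+\Lambda\epsilon\theta_k\le(1-\Lambda\epsilon)\bar J$. Therefore
$$\|b_k\|\le\phi_k\le\bar J-\Lambda g_k,\qquad \epsilon\bar J\le g_k\le\frac{\bar J}{\Lambda},\qquad \epsilon\bar J\le T_k\le\frac{g_k}{\epsilon}\le\frac{\mu}{\Lambda}.\tag{1}$$
Put $t_k=\sum_{j<k}T_j$. Then $t_K=t^*+\epsilon K\bar J$, so $1/R\le t_K=O(1)$.

*Box centers.* Write $x_k^*=x^*(s_k)$ and $F_k=F_{T_k,b_k}$. By variation of constants,
$$x^*_{k+1}=\Phi(\theta_k)x_k^*+Bb_k+O(\theta_k\phi_k)=F_k(x_k^*)+O(\epsilon\bar J+T_k\bar J).$$
These errors sum to $O(\epsilon)$. Define $\hat x_0=x_{\rm init}$ and $\hat x_{k+1}=F_k(\hat x_k)$. Each error is propagated by a matrix $\Phi(t)$ with $0\le t\le t_K$, so $\hat x_k=x_k^*+O(\epsilon)$ for all $k$.

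We now remove the terminal error. The controllability Gramian of $(A,B)$ on $[0,t_K]$ dominates the one on $[0,1/R]$, which is positive definite. Hence the minimum-energy control $u$ for
$$\dot\zeta=A\zeta+Bu,\qquad \zeta(0)=0,\qquad \zeta(t_K)=x_{\rm goal}-\hat x_K$$
satisfies $\sup\|u\|=O(\epsilon)$. Center $\mathcal B_k$ at $\bar x_k=\hat x_k+\zeta(t_k)$. Then $\mathcal B_k$ lies within $O(\epsilon)$ of $x_k^*$, and (i) holds.

*Edge costs.* For $y_k\in\mathcal B_k$ and $y_{k+1}\in\mathcal B_{k+1}$, the residual $(e_r,e_v)=y_{k+1}-F_k(y_k)$ equals
$$\int_0^{T_k}\Phi(T_k-t)Bu(t_k+t)\,dt+(y_{k+1}-\bar x_{k+1})-\Phi(T_k)(y_k-\bar x_k).$$
Because $P(t)=O(t)$, this gives
$$\|e_r\|=O\big(\epsilon T_k^2+\epsilon\bar JT_k+\epsilon^{3/2}\bar J^2\big),\qquad \|e_v\|=O(\epsilon T_k+\epsilon\bar J).$$
By (1), we obtain $\|e_r\|+\|e_v\|=O(g_k)$ and $\|e_r\|/T_k=O(g_k+\sqrt\epsilon\,\bar J)$. Also, both $g_k^2$ and $\epsilon\bar J^2$ are at most $g_k\bar J$. Lemma 1 now yields
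$$J(y_k,y_{k+1})^2\le\phi_k^2+O(g_k\bar J)\le\bar J^2-\Lambda g_k\bar J+O(g_k\bar J).$$
The right side is less than $\bar J^2$ once $\Lambda$ exceeds the implied constant.

*Clearance.* We have $\|y_{k+1}-y_k\|=O(\epsilon+\theta_k+\phi_k)=O(1/\Lambda)$. By Lemma 2(b), the steering trajectory lies within $O(1/\Lambda)$ of $x^*_{k+1}$, whatever its optimal duration may be. Choose $\Lambda$ so large that this distance is at most $\delta$. Then the steering trajectories, and with them the boxes, lie in $\mathcal X_{\rm free}$. ∎

It remains to place a sample in each box and to meet the hypothesis of Lemma 3.

**Definition 3 (Dispersion).** The dispersion of $S$ is $D(S)=\sup_{x\in\mathcal X_{\rm free}}\min_{y\in S}\|x-y\|$.

**Definition 4 (Safeguarded Run).** A run of Algorithm 1 is *safeguarded* for an $(R,\delta)$-reference $x^*$ if at least one of the following holds:

- (F) The fallback is used.
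- (B) The closed $(\delta/2)$-ball about $\Phi(-t)x^*(s)$ lies in $\mathcal X_{\rm free}$ for all $s$ and all $t\in[0,T_{\max}]$.

Condition (B) is automatic when $(e^{\|A\|T_{\max}}-1)\max_s\|x^*(s)\|\le\delta/2$.

**Theorem 2 (Finite-Sample Performance of FMT\*).** *There are constants $\epsilon_1,C>0$, depending only on $R,\delta,\bar T$, with the following property. If a run is safeguarded for an $(R,\delta)$-reference of cost $J^*$, and*
$$\epsilon:=\frac{\bar J}{\mu}+\left(\frac{D(S)}{\bar J^2}\right)^{2/3}\le\epsilon_1,$$
*then $J_n\le J^*+C\epsilon$.*

*Proof.* Take $\epsilon_1\le\min\{1,\epsilon_0\}$ and apply Theorem 1. Since $D(S)\le\epsilon^{3/2}\bar J^2\le\epsilon\bar J$, each $\mathcal B_k$ contains a sample $y_k$. We take $y_0=x_{\rm init}$ and $y_K=x_{\rm goal}$.

Under (F), Lemma 3 applies at once. Under (B), Lemma 2(a) and Theorem 1(i) place every edge entering $y_k$ within $C_0\bar J+e^{\|A\|\bar T}C\epsilon$ of one of the arcs in (B). This distance is at most $\delta/2$ if $\epsilon_1$ is small, so Lemma 3 again applies. In both cases, $J_n\le K\bar J\le J^*+C\epsilon$. ∎

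**Corollary 1 (Asymptotic Performance).** *Let a feasible trajectory with strong clearance have cost $J^*$. Suppose $D(S)\le\gamma n^{-1/d}$, $\bar J=o(1)$, and $\bar J=\omega(n^{-1/(2d)})$. Then $\limsup J_n\le J^*$ in each of the following cases:*

*(a) The horizon $T_{\max}$ is fixed and the runs are safeguarded. In this case, the choice $\bar J=n^{-2/(7d)}$ gives $J_n\le J^*+O(n^{-2/(7d)})$.*

*(b) Plain FMT\* is used with $T_{\max}\to0$ and $\bar J=o(T_{\max})$.*

*Proof.* In both cases $\epsilon\to0$ in Theorem 2. In case (b), condition (B) holds for large $n$. The stated choice of $\bar J$ makes both terms of $\epsilon$ of order at most $n^{-2/(7d)}$. ∎

The boxes of Theorem 1 are much wider in velocity than in position. The Halton sequence [8], which is the sequence implemented in [1], benefits from this shape.

**Corollary 2 (Halton Samples).** *Let $\mathcal X$ be an axis-parallel box. Let $S$ consist of $x_{\rm init}$, $x_{\rm goal}$, and the free points among the first $n$ Halton points scaled to $\mathcal X$. Then Theorem 2 holds with*
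$$\epsilon=\frac{\bar J}{\mu}+\left(\frac{n^{-2/d}}{\bar J^3}\right)^{2/5}$$
*and with constants that also depend on the volume of $\mathcal X$. Consequently, Corollary 1 holds for these samples with $\bar J=\omega(n^{-2/(3d)})$. In its case (a), the choice $\bar J=n^{-4/(11d)}$ gives $J_n\le J^*+O(n^{-4/(11d)})$.*

*Proof.* We recall the standard empty-box bound (see [9]). Let $p_1,\dots,p_d$ be the prime bases. A subinterval of $[0,1]$ of length $a$ contains an interval $[jp_i^{-k_i},(j+1)p_i^{-k_i})$ of length at least $a/(2p_i)$. The $i$-th Halton coordinate lies in this interval exactly when the index lies in a certain residue class modulo $p_i^{k_i}$. By the Chinese remainder theorem, the first $n$ points therefore meet every axis-parallel box of relative volume at least $\prod_i(2p_i)/n$.

Apply Theorem 1 with $C'\epsilon$ in place of $\epsilon$, where $C'\ge1$. Its boxes have volume
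$$2^d\big((C'\epsilon)^{5/2}\bar J^3\big)^{d/2}\ge (C')^{5d/4}/n .$$
For a large constant $C'$, each box contains a Halton point, which is free. The rest of the proof of Theorem 2 is unchanged. ∎

**Remark 1 (Optimality and Goal Regions).** If the optimal cost is a limit of costs of strongly clear feasible trajectories, then Corollary 1 gives convergence to the optimum under (F) and in case (b). Goal regions are also covered when $x^*$ ends in the interior of the region. For small $\epsilon$, the box $\mathcal B_K$ then lies in the region, any sample in it can serve as $y_K$, and the run stops at a level no greater than $c(y_K)$.

## IV. Limits on Performance

### A. Sharpness of the Threshold and the Rate

We first show that neither term in Theorem 2 can be improved. The main example is an obstacle-free box, sampled by a grid whose in-track columns have been shifted. Wasted propellant is measured with the Jacobi integral, in the spirit of primer vector theory [10].

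**Theorem 3 (Matching Lower Bounds).** *Let $d\in\{4,6\}$ and fix $T_{\max}$. Each problem below has an optimal trajectory, of cost $J^*$, that is an $(R,1/2)$-reference with $R=\max\{20,1/T_{\max}\}$.*

*(a) There is a single problem with the following property. For all $n\ge6^d$ and $\bar J\le1/16$, some set of $n$ samples has $D(S)\le15n^{-1/d}$, while every collision-free path of edges from $x_{\rm init}$ to $x_{\rm goal}$ costs at least*
$$J^*+\frac1{3040}\min\left\{1,\left(\frac{n^{-1/d}}{\bar J^2}\right)^{2/3}\right\}.$$

*(b) There is a constant $\kappa>0$, depending only on $T_{\max}$, such that for each $\bar J>0$ some problem on $[-12,12]^d$ has $J_n\ge J^*+\kappa\min\{1,\bar J\}$ for every sample set, with or without the fallback.*

*Proof of (a).* Omit the third components if $d=4$. Let $\mathcal X_{\rm free}=\mathcal X$ be the box
$$-3\le r_1\le-1,\qquad 1\le v_1\le5,\qquad |r_2|,|r_3|,|v_2|,|v_3|\le1 .$$
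Let $x_{\rm init}$ have $r=(-2,0,0)$ and $v=(2,0,0)$. The reference applies the burn $(2,0,0)$ and coasts for time $1/20$. Its endpoint is $x_{\rm goal}$.

On the coast, $r_1=-8+6\cos t+4\sin t$ and $v_2=-2(r_1+2)$. Thus the reference satisfies $-2\le r_1\le-1.8$, $2\le v_1\le4$, and $|r_2|,|v_2|\le0.4$. It has strong $(1/2)$-clearance and cost $2$.

*Wasted propellant.* Along any collision-free trajectory from $x_{\rm init}$, the quantity $\xi=r_1+2$ is nondecreasing and lies in $[0,1]$. For states with $\xi\ge0$, define
$$q=12-3r_1^2+r_3^2,\qquad W=\sqrt{\|v\|^2+q},\qquad \psi=v_2/v_1 .$$
Then $q\ge9\xi$ and $1\le W^2\le37$. Differentiation shows that $W$ is constant on coasts. Hence $W(x_{\rm init})=2$ and $W(x_{\rm goal})=4$.

Thrust in a unit direction $\nu$ changes $W$ at the rate $\nu\cdot v/W$ per unit cost. We have $(\nu\cdot v)^2\le W^2-q-(\nu_2v_1-\nu_1v_2)^2$, so
$$1-\frac{\nu\cdot v}{W}\ge\frac{9\xi+(\nu_2v_1-\nu_1v_2)^2}{74}\ge0 .$$
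In particular, $J^*=2$ is optimal.

Along an impulse, $\nu_2v_1-\nu_1v_2$ is constant. Since $v_1\ge1$, its absolute value is at least $|\Delta\psi|/\|\Delta v\|$. Each burn of a collision-free edge therefore has *waste*
$$\|\Delta v\|-\Delta W\ge\frac1{74}\left(9\xi\|\Delta v\|+\frac{|\Delta\psi|^2}{\bar J}\right).\tag{2}$$
The excess cost of a path is the total waste of its burns.

*Samples.* Put
$$h=6n^{-1/d},\qquad \tau=\min\{1,(h/\bar J^2)^{2/3}\},\qquad L=\tau\bar J/5 .$$
Then $h\ge\tau^{3/2}\bar J^2$, and so $5L^2\le h/4$.

Partition the $r_1$-axis into intervals $[a,a+L)$ in two ways. The partition $\mathcal P_0$ has $a\in L\mathbb Z$, and $\mathcal P_1$ has $a\in L(\mathbb Z+\frac12)$. Assign to each state with $\xi\ge0$ the *band* $i=\lfloor(W-2)/\bar J\rfloor$. Let $a$ be the left endpoint of the interval containing $r_1$, taken in $\mathcal P_0$ if $i\equiv0,1\pmod4$ and in $\mathcal P_1$ otherwise. Define
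$$f_a=r_2-(r_1-a)\psi .$$

Sample the states of $\mathcal X$ whose coordinates other than $r_2$ lie in $h\mathbb Z$ and which satisfy
$$f_a\in h(\mathbb Z+i/2)\quad\text{if }\xi\ge0,\qquad r_2\in h\mathbb Z\quad\text{if }\xi<0 .$$
None of $i,a,\psi$ depends on $r_2$, so each in-track column is a progression of spacing $h$. The set has at most $(5/h)^d\le n-2$ points and dispersion at most $\sqrt d\,h\le15n^{-1/d}$. Add $x_{\rm init}$ and $x_{\rm goal}$. Then pad to $n$ points using states with $\xi<0$, which no collision-free path from $x_{\rm init}$ visits.

*Band crossings.* Fix a collision-free path to the goal. An edge raises $W$ by less than $\bar J$, and hence raises the band by at most one. For $i\ge0$ with $(i+1)\bar J\le2$, let $E_i$ be the first edge that ends in a band above $i$. It runs from band $i$ to band $i+1$, and these edges occur in order.

Let $M=\lfloor1/(4\bar J)\rfloor-1\ge1/(8\bar J)$. For $1\le j\le M$, let *stage* $j$ be the part of the path from the start of $E_{4j}$ to the end of $E_{4j+2}$. The stages share no edges. The endpoints of $E_{4j}$ and $E_{4j+2}$ have $2<W<3$, so they are points of the shifted grid. Call a stage *slow* if $r_1$ increases by at least $L/2$ during it, and *fast* otherwise.

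*Case 1: At least $M/2$ stages are slow.* At the end of stage $M$, we have $\xi\ge ML/4\ge\tau/160$ and $W<3$. The remaining burns therefore total at least $1$. By (2), they waste at least $9\tau/(74\cdot160)>\tau/3040$.

*Case 2: At least $M/2$ stages are fast.* The range of $r_1$ in a fast stage lies inside a single interval of $\mathcal P_0$ or of $\mathcal P_1$. Accordingly, the endpoints of $E_{4j}$ or of $E_{4j+2}$ share the same $a$. Their values of $f_a$ differ by at least $h/2$.

On the coast of this edge,
$$\left|\frac{d\psi}{dr_1}\right|=\frac{|2v_1^2+v_2(3r_1+2v_2)|}{v_1^3}\le10,\qquad \frac{df_a}{dr_1}=-(r_1-a)\frac{d\psi}{dr_1}.$$
The coast thus changes $f_a$ by at most $5L^2\le h/4$. A burn changes $f_a$ by at most $L|\Delta\psi|$. Hence one of the two burns has
$$|\Delta\psi|\ge\frac h{8L}\ge\frac58\sqrt\tau\,\bar J .$$
By (2), this burn wastes at least $\tau\bar J/190$. There are at least $1/(16\bar J)$ fast stages, so the total waste is at least $\tau/3040$.

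Since $h\ge n^{-1/d}$, the bound follows in both cases. ∎

*Proof of (b).* Let $\mathcal X_{\rm free}=[-12,12]^d$, and let $x_{\rm init}$ have $r=(1,0,0)$ and $v=(0,-3/2,0)$. This state drifts in-track at constant velocity. Put $x_{\rm goal}=\Phi(T_{\max}+t')x_{\rm init}$, where $t'=\kappa'\min\{1,\bar J\}$ and $0<\kappa'\le1$. Coasting is optimal, has strong $(1/2)$-clearance, and costs $J^*=0$.

The in-plane block of $P(T_{\max})$ is invertible, so $J(x_{\rm init},x_{\rm goal})=O(t')$. For small $\kappa'$, the direct transfer is therefore an edge, and it is collision-free by Lemma 2(a). The goal is connected by this edge in the first iteration. If $T\le T_{\max}$ is its duration, Lemma 2(a) gives
$$C_0J_n\ge\|x_{\rm init}-\Phi(-T)x_{\rm goal}\|=\tfrac32(T_{\max}+t'-T)\ge\tfrac32t' .$$
This proves the claim with $\kappa=3\kappa'/(2C_0)$. ∎

**Remark 2 (Meaning of Sharpness).** Suppose $\bar J\to0$ but $\bar Jn^{1/(2d)}\not\to\infty$. Part (a) then leaves a constant gap along a subsequence, on a fixed problem, for every planner that returns a path of edges. The threshold in Corollary 1 is therefore necessary for a guarantee that assumes only dispersion $O(n^{-1/d})$.

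Parts (a) and (b) together show that no choice of $\bar J$ gives Algorithm 1 a worst-case excess cost of smaller order than $n^{-2/(7d)}$. The worst case here is over the problems with an optimal $(R,1/2)$-reference and over sample sets with $D(S)\le\gamma n^{-1/d}$, for a sufficiently large fixed $\gamma$. The goal state in part (b) depends on $\bar J$.

### B. Necessity of a Safeguard

We now show that Definition 4 cannot simply be dropped. The example uses the horizon from the experiments of [1], one tenth of an orbit. It covers every threshold permitted by the theorem stated there.

**Theorem 4 (Failure of Plain FMT\*).** *Let $d=6$, $T_{\max}=\pi/5$, and $\varepsilon>0$. There is a problem with one spherical keep-out zone and a strongly clear feasible trajectory of cost less than $\varepsilon$, for which the following holds. For every threshold sequence with $2n^{-1/6}\le\bar J=o(1)$, there are sets of $n$ samples with $D(S)=O(n^{-1/6})$ on which plain FMT\* has $J_n\ge1/7$ for all large $n$.*

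*Proof.* Let
$$\mathcal X=\{|r_1|,|r_2|\le1,\ \ \tfrac12\le r_3\le2,\ \ \|v\|_\infty\le1\}.$$
Let $x_{\rm init}$ have $r=(0,0,1)$ and $v=0$. Its coasting arc $\chi(t)=\Phi(t)x_{\rm init}$ has $(r_3,v_3)=(\cos t,-\sin t)$, and its other components vanish. Set $x_{\rm goal}=\chi(1/2)$. The keep-out zone is $\|r-(0,0,\cos0.4)\|\le\rho$, where $\rho\le0.01$.

Fix an in-plane three-burn motion that starts from rest at the origin, reaches position $(3,0)$ at time $0.4$, and returns to rest at the origin at time $0.5$. Add $\rho$ times this motion to $\chi$. For small $\rho$, the result is feasible, has strong $\rho$-clearance, and costs $O(\rho)<\varepsilon$. Fix such a $\rho$.

*A lower bound on cost.* Define
$$V(x)=v_3+\sqrt{\max\{0,1-r_3^2\}} .$$
On a coast in $\mathcal X$, we have $\dot V=-r_3V/\sqrt{1-r_3^2}$ where $r_3<1$, and $\dot V=-r_3$ where $r_3>1$. The times with $r_3=1$ are isolated. Thus $\max\{V,0\}$ never increases on a coast, while a burn raises it by at most its cost. It follows that every impulsive trajectory in $\mathcal X$ from $x_{\rm init}$ to $x$ costs at least $V(x)$, even if it crosses the keep-out zone.

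*Samples.* Put $\eta=n^{-1/6}$ and $\sigma=3\bar J/4>\eta$. For each integer $j\ge1$ with $j\eta\le1/6$, let $t_j=\arcsin(j\eta/2)<0.1$. *Ladder* $j$ consists of the states obtained by adding $w$ to the component $v_3$ of $\chi(t_j)$, where $w$ ranges over the positive terms of
$$j\eta,\quad j\eta-\sigma,\quad j\eta-2\sigma,\quad\dots$$
We call these states *rungs*. Each rung $p$ satisfies
$$V(p)=w\le1/6,\qquad J(x_{\rm init},p)\le w,\qquad r_3\ge0.99,\qquad |v_3|\le1/12 .$$
The top rung of ladder $j$ is $\chi(-t_j)$. Its steering cost to the goal is zero, since $t_j+1/2<\pi/5$.

There are $O(n^{1/3})$ rungs. Let $S$ consist of the rungs, $x_{\rm init}$, $x_{\rm goal}$, and *background* points taken from $\mathcal X_{\rm free}\cap\{|v_1|>C_0\eta\}$. For the background, use a maximal $C'\eta$-separated subset with $C'$ a large constant, padded within the same region until $|S|=n$. The keep-out zone does not restrict velocity, so $D(S)=O(\eta)$. By Lemma 2(a), every background point $y$ has $J(y,x_{\rm goal})>\eta$.

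*Costs of the rungs.* We claim that each rung $p$ is connected when first considered, with $c(p)=V(p)$.

The backward coasting arc of duration $\pi/5$ from a rung has $0.7\le r_3\le1.1$ and $|v_3|\le0.7$. By Lemma 2(a), all edges entering rungs lie in $\mathcal X$ when $n$ is large. Hence every candidate parent $y$ satisfies $c(y)+J(y,p)\ge V(p)$.

If the edge from $y$ meets the keep-out zone, it must afterward climb through a state with $r_3\le0.94$ and $v_3\ge0$. There $V>1/3$, so $c(y)+J(y,p)>1/3>V(p)$. To prove the claim, it therefore suffices to find one candidate with $c(y)+J(y,p)\le V(p)$. We proceed by induction up each ladder.

*Case 1: $p$ is considered in the first iteration.* The root is such a candidate. This case includes the lowest rung.

*Case 2: $p$ is not considered in the first iteration.* Let $p'$ be the rung beneath $p$. It is eventually expanded, and $J(p',p)\le\sigma<\bar J$, so $p$ is eventually considered. Let $z$ be the node being expanded when this first happens. Then
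$$c(z)>V(p)-\bar J>V(p)-2\sigma .$$
Thus the rung beneath $p'$, if there is one, was expanded earlier. If there is none, $p'$ was connected in the first iteration. Either way, $p'$ is already connected. It is still open, since otherwise $p$ would have been considered earlier. Hence $p'$ is the required candidate, and the claim follows.

*Blocking the goal.* Suppose the goal is considered at a level $\lambda\le1/6-\eta$, and let $y$ be the parent chosen in step 3(a). In the first iteration, $y=x_{\rm init}$ and $J(y,x_{\rm goal})=0$.

In a later iteration, choose $j$ with $\lambda<j\eta\le\lambda+\eta$. The top rung of ladder $j$ is already connected: either it is also the lowest rung, or the rung beneath it has cost $j\eta-\sigma<\lambda$. It is still open, because its cost $j\eta$ exceeds $\lambda$. Consequently,
$$c(y)+J(y,x_{\rm goal})\le\lambda+\eta .$$
Since $c(y)\ge\lambda$, we get $J(y,x_{\rm goal})\le\eta$. Thus $y$ is a rung.

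In both situations, the chosen edge descends from $r_3\ge0.99$ to $r_3=\cos0.5$. By Lemma 2(a), it stays within $C_0\eta<\rho$ of the $r_3$-axis for large $n$. It therefore meets the keep-out zone and is rejected. The goal is never connected at a level at most $1/6-\eta$, so $J_n\ge1/6-\eta\ge1/7$ for large $n$. ∎

## V. Conclusions

For safeguarded FMT\* with a fixed steering horizon, the worst-case excess propellant on low-dispersion samples has order $\bar J+(n^{-1/d}/\bar J^2)^{2/3}$ when this quantity is small. The critical threshold is $n^{-1/(2d)}$. The second term balances the cost of spreading a burn over time against the cost of steering sideways to meet samples. Without a safeguard, convergence can fail.

Several questions remain open. We have not proved that the Halton exponents are sharp, and the counterexample uses specially arranged samples rather than Halton points. Plume impingement, thruster allocation, and trajectory smoothing also lie outside this analysis.

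## Appendix: Intermediate Results on Steering

*Proof of Lemma 1.* We have $P(T)=TI+O(T^2)$ and $Q(T)=I+O(T)$. Choose $T_0\le1$ so that $\|P(T)^{-1}\|\le2/T$ on $(0,T_0]$. Set
$$a_1=P(T)^{-1}e_r,\qquad a_2=e_v-Q(T)a_1 .$$
The burns $\Delta v_i=b/2+a_i$ take $x$ to $y$ in time $T$. The large terms cancel in the sum of the corrections:
$$a_1+a_2=e_v+(I-Q(T))P(T)^{-1}e_r=O(\|e_r\|+\|e_v\|).$$
Their difference satisfies $a_1-a_2=O(\|e_r\|/T+\|e_v\|)$. The Cauchy-Schwarz bound on the steering cost used in [1], followed by the parallelogram identity, gives
$$J(x,y)^2\le2\|\Delta v_1\|^2+2\|\Delta v_2\|^2=\|b+a_1+a_2\|^2+\|a_1-a_2\|^2 .$$
Substituting the two estimates proves the lemma. ∎

*Proof of Lemma 2.* By linearity, a state reached at time $T-t$ differs from $\Phi(-t)y$ by the backward propagation of the impulse not yet applied. This difference has norm at most $e^{\|A\|\bar T}J$, which proves (a).

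For (b), write
$$\Phi(-t)y-y=-tH(t)Ay,\qquad H(t)=\int_0^1\Phi(-st)\,ds .$$
The eigenvalues of $A$ are $0$ and $\pm i$. Those of $H(t)$ are therefore $1$ and $\int_0^1e^{\pm ist}\,ds$, which are nonzero for $0\le t<2\pi$. Thus $H$ and $H^{-1}$ are bounded on $[0,\bar T]$. For $t\le T$, part (a) now gives
$$\|\Phi(-t)y-y\|=O(T\|Ay\|)=O(\|\Phi(-T)y-y\|)=O(\|x-y\|+J).$$
Combining this with (a) and enlarging $C_0$ proves (b). ∎
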